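# Multilevel Diversity Coding with Secure Regeneration: Optimal Linear Tradeoffs Beyond Separate Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multilevel diversity coding with secure regeneration, separate coding of the messages achieves the minimum-bandwidth point. An optimal tradeoff that requires mixing the messages was known only for four nodes without secrecy. This paper determines such tradeoffs for linear codes. For two messages and $d\to\infty$ helpers, the limiting scaled tradeoff is found in two regimes: recovery thresholds at fixed distances from $d$ without secrecy, and thresholds $d-\Theta(\sqrt d)$ with any fixed number of wiretapped nodes. The second regime gives the minimum secure storage to second order, and a necessary and sufficient condition for separate linear coding to attain it. Without secrecy, two exact results are proved for every $d\ge3$. One gives a low-storage arc of the linear tradeoff for arbitrary message sizes. The other gives the complete linear tradeoff for messages at levels $1$, $2$ and $d$.

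## I. Introduction

An exact-repair regenerating code [1] stores a file on $n$ nodes of capacity $\alpha$. Any $k$ nodes recover the file, and any $d$ nodes rebuild a failed node by sending $\beta$ symbols each. The optimal tradeoff between $\alpha$ and $\beta$ is now largely understood. Tian proved that determinant codes [2] are optimal among all codes when $k=d$ [3], and that cascade codes [4], [5] are optimal among linear codes for all parameters [6]. Mohajer [7] removed the linearity assumption for $k=4$.

Much less is known when the data have different reliability requirements. In *multilevel diversity coding with regeneration* [8], message $\mathsf M_j$ must be recoverable from any $j$ nodes. *Separate coding* uses one regenerating code per message. It achieves the minimum-storage (MSR) point [8] and the minimum-bandwidth (MBR) point [9]. Tian and Liu [8] also solved the case $(n,d)=(4,3)$, where mixing the messages is strictly better between these points. To our knowledge, no other optimal tradeoff that requires mixing has been published.

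Shao, Liu, Tian and Shen [10] added secrecy against an eavesdropper who sees the repair data of $\ell$ nodes; see also [11]. They proved that separate coding achieves the MBR point of this problem, called *multilevel diversity coding with secure regeneration (MDC-SR)*. They suspected that the same holds at the MSR point, and noted that deciding this would need new codes and new converses.

This paper gives a family of mixing codes and matching converses for linear codes. Theorem 1 finds the limiting tradeoff for two messages of arbitrary sizes in two high-rate regimes. Corollary 1 deduces exactly when separate linear coding attains the minimum secure storage to second order. Theorem 2 and its corollaries give exact tradeoffs at finite $d$ when $\ell=0$.

The building blocks of the construction are determinant codes, written with exterior algebra as in [5]. They are coupled by the injection mechanism of cascade codes [4] and secured by random keys, as in [12]. The new step is to let a block of one message carry the injected symbols of another.

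The converses rest on one observation. A codeword that vanishes on $j$ nodes has $\mathsf M_j=0$, so all codewords of low weight lie in a small subcode. Efficient repair forces many such codewords and also limits how many fit in that subcode. We measure both effects with a filtration of Harder–Narasimhan type [13]. At finite $d$ we use instead the deletion inequality of [6], applied to stored words.

Section II states the problem, Section III the results, and Section IV the proofs. Section V concludes.

*Notation.* We write $[t:t']=\{t,\dots,t'\}$, $(x)_+=\max\{x,0\}$ and $N=d+1$. We also put $h_i(r)=r\binom ri-\binom r{i+1}=i\binom{r+1}{i+1}$, so that
$$\sum_{i\ge1}h_i(r)\xi^{i+1}=1+(r\xi-1)(1+\xi)^r.\tag{1}$$

## II. The MDC-SR Problem

Let $0\le\ell<d<n$. Independent uniform messages $\mathsf M_{\ell+1},\dots,\mathsf M_d$ of sizes $B_{\ell+1},\dots,B_d$, together with an independent uniform key, are encoded into node contents $\mathsf W_1,\dots,\mathsf W_n$ of size $\alpha$. An $(n,d,\ell)$ code satisfies three requirements.

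- *Recovery.* Any $j$ nodes determine $\mathsf M_j$.
- *Regeneration.* Each $\mathsf W_f$ is determined by messages of size $\beta$ computed by any $d$ other nodes. These messages may depend on the helper set.
- *Secrecy.* Let $\mathsf S_{\to f}$ collect all repair messages that can be sent to $f$. For every set $\mathcal E$ of $\ell$ nodes, $\mathsf S_{\to\mathcal E}=(\mathsf S_{\to f}:f\in\mathcal E)$ is independent of $(\mathsf M_{\ell+1},\dots,\mathsf M_d)$.

A code is *linear* if its storage and repair maps are linear over a finite field. Bars denote division by $\sum_jB_j$. Take the closure of the normalized tuples achieved by linear codes and fix the message sizes $(\bar B_j)$. The resulting set of pairs $(\bar\alpha,\bar\beta)$ is denoted by $\mathcal R^{\rm lin}$.

For $\ell=0$, every code satisfies [8], [9]
$$\bar\alpha\ge\sum_j\frac{\bar B_j}{j},\qquad \bar\beta\ge\sum_j\frac{\bar B_j}{\sum_{t=1}^j(N-t)}.\tag{2}$$
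Separate MSR codes meet the first bound, and separate MBR codes meet the second.

## III. Main Results

All results hold for every $n>d$.

First consider two messages, with $\bar B_{N-e}=p$ and $\bar B_{N-s}=1-p$, where $1\le s<e$ and $0<p<1$. Among any $N$ nodes, they tolerate $e$ and $s$ erasures, respectively. Fix $p$ and let $d\to\infty$ in one of two regimes.

- **(A)** $\ell=0$, and $s=\sigma$ and $e=\varepsilon$ are fixed. Put $\lambda=1$ and $w(v)=(1-\sigma v)(1-v)^{\varepsilon-\sigma}$.
- **(B)** $\ell\ge0$ is fixed, $s/\sqrt N\to\sigma>0$ and $e/\sqrt N\to\varepsilon>\sigma$. Put $\lambda=\sqrt N$ and $w(v)=(1-\sigma v)\exp(-(\varepsilon-\sigma)v)$.

Define scaled coordinates $(\hat\alpha,\hat\beta)$ by
$$\bar\alpha=\frac1N\Big(1+\frac{\lambda\hat\alpha}{N}\Big),\qquad\bar\beta=\frac{\hat\beta}{\lambda N}.$$
Let $\delta(v)=\varepsilon-(1-w(v))/v$. Let $v_*$ be the unique root in $(1/\varepsilon,1/\sigma)$ of $p(\varepsilon v-1)=(1-p)w(v)$. Define the continuous curve $\mathcal C$ by
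$$(x,y)=\begin{cases}(1/v,\;v),&0<v\le v_*,\\[3pt] \Big(\varepsilon-(1-p)\delta(v),\ \dfrac{1+(1-p)v\delta(v)}{\varepsilon}\Big),&v_*\le v\le1/\sigma.\end{cases}\tag{3}$$

**Theorem 1.** *In regimes (A) and (B), the scaled region $\mathcal R^{\rm lin}$ converges to*
$$\mathcal T=\{(\hat\alpha,\hat\beta):\ \hat\alpha\ge x+\ell y\text{ and }\hat\beta\ge y\text{ for some }(x,y)\in\mathcal C\}.$$
*That is, every point of $\mathcal T$ is a limit of achievable scaled pairs, and every finite limit point of such pairs lies in $\mathcal T$.*

For example, for messages at levels $d-1$ and $d$ without secrecy, the limiting tradeoff is
$$\hat\beta=\frac12+\frac{(2-\hat\alpha)^2}{2(1-p)}\quad(1+p\le\hat\alpha\le1+\sqrt p),\qquad\hat\beta=\frac1{\hat\alpha}\quad(\hat\alpha\ge1+\sqrt p).$$

**Corollary 1.** *In regime (B) with $\ell\ge1$, the minimum storage of linear codes is*
$$\bar\alpha_{\min}=\frac1N+\frac{\min_{(x,y)\in\mathcal C}(x+\ell y)+o(1)}{N^{3/2}}.$$
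*Separate linear coding has a strictly larger second-order coefficient if and only if*
$$\frac{\varepsilon\sigma^2(1-c)}{\varepsilon-\sigma c}<\ell<\varepsilon^2,\qquad\text{where }c=\exp(1-\varepsilon/\sigma).\tag{4}$$

We next turn to finite $d$, with $\ell=0$. Let $2\le k<d$ and suppose that $\bar B_j=0$ for $k<j<d$. This is no restriction when $k=d-1$. For $\nu\in[1:d]$, put
$$\bar\alpha_\nu=\sum_{j\le k}\frac{\bar B_j}j+\bar B_d\,\frac{\binom d\nu-\frac1k\binom k{\nu+1}}{h_\nu(d)},\qquad
\bar\beta_\nu=\sum_{j\le k}\frac{\bar B_j}{j(N-j)}+\bar B_d\,\frac{\binom{d-1}{\nu-1}+\frac{\nu}{k(N-k)}\binom k{\nu+1}}{h_\nu(d)}.\tag{5}$$

**Theorem 2.** *Under these assumptions, every $(\bar\alpha,\bar\beta)\in\mathcal R^{\rm lin}$ satisfies*
$$t\bar\alpha+\bar\beta\ge\min_\nu\,(t\bar\alpha_\nu+\bar\beta_\nu)\qquad\text{for all }t\ge\frac{k-1}{N-k}.\tag{6}$$
*Moreover, $(\bar\alpha_\nu,\bar\beta_\nu)\in\mathcal R^{\rm lin}$ whenever $\bar B_k\ge\gamma_\nu\bar B_d$, for a finite constant $\gamma_\nu$ depending only on $(d,k,\nu)$. One may take $\gamma_\nu=0$ for $\nu\ge k$. When $k=d-1$, one may take $\gamma_\nu=\sum_{i\ge1}h_{\nu+2i}(d)/h_\nu(d)$.*

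**Corollary 2.** *Let $\ell=0$ and $d\ge3$. Take any message sizes with $\bar B_d>0$, and put $p=\bar B_{d-1}/(\bar B_{d-1}+\bar B_d)$. Starting at the MSR point $(\bar\alpha_{\rm MSR},\bar\beta_{\rm MSR})$, the linear tradeoff follows the polygon through*
$$\Big(\bar\alpha_{\rm MSR}+\frac{i\,\bar B_d}{d^3-d},\ \ \bar\beta_{\rm MSR}-\frac{i(2d-1-i)\,\bar B_d}{2(d^3-d)}\Big),\qquad i=0,1,\dots,\Big\lfloor\frac{d\sqrt p}{1+\sqrt p}\Big\rfloor.$$

For fixed $p>0$, this determines a number of corner points proportional to $d$.

**Corollary 3.** *Let $\ell=0$ and $d\ge3$, and let only $\mathsf M_1,\mathsf M_2,\mathsf M_d$ be present, with arbitrary sizes. The entire linear tradeoff is attained by space sharing among:*

- *the MSR and MBR codes of levels $1$ and $2$;*
- *the determinant codes of level $d$;*
- *one mixing code, with $(\alpha,\beta,B_2,B_d)=\big((d-1)^2,\ d-1,\ d,\ (d-2)\binom N2\big)$.*

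For $(n,d)=(4,3)$, this is the region established for all codes in [8].

## IV. Proof of the Main Results

The converse proofs use three conventions.

1. *Number of nodes.* We keep only $N$ nodes, each repaired by all the others.
2. *Averaging.* The symbol $\mathbb E$ averages over uniformly chosen nodes and node sets. Entropies of linear codes are ranks, and conditioning on a variable amounts to setting it to zero. Extending the field preserves ranks, so we assume that it has at least $N$ elements.
3. *Repair codes.* A *repair code* is a subspace $C\subseteq\bigoplus_iA_i$ with linear maps $S_{i\to f}$ on $A_i$ that have the following property: for $x\in C$, if $S_{\to f}x:=(S_{i\to f}x_i)_{i\ne f}$ vanishes, then $x_f=0$. We write $\pi_i$ for the projection onto $A_i$, and $C_{\mathcal F}$ for the words of $C$ supported in $\mathcal F$.

### A. Technical Lemmas

A *block* is labeled by a level $k\in[\ell+1:d]$ and a mode $m\in[0:d]$. A finite forest of blocks is *admissible* if every block of level $k$ and mode $m$ satisfies two conditions:

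- it has $h_i(d-k)$ children of mode $m-i-1$ for each $i\ge1$ with $1\le m-i\le k$, and no other children;
- each child has level at least $k$.

**Lemma 1 (Forest codes).** *Every admissible forest gives a linear $(n,d,\ell)$ code. A block of level $k$ and mode $m$ contributes*
$$\binom dm\text{ to }\alpha,\qquad\binom{d-1}{m-1}\text{ to }\beta,\qquad\Big(h_m(d)-h_m(d-k)-\ell d\binom{d-1}{m-1}\Big)_+\text{ to }B_k.$$

The proof is in the Appendix. When $\ell=0$, a single block of level $d$ is a determinant code.

Next, fix a finite set $\mathcal L$. A *marked space* is a finite-dimensional space $X$ with linear maps $\phi_f$, $f\in\mathcal L$, defined on it. Subspaces and direct sums inherit marks. A *morphism* $h:X\to Y$ is a linear map such that $\phi^Y_fh$ factors through $\phi^X_f$ for every $f$. For $\theta\ge0$, put
$$\deg X=\frac1{|\mathcal L|}\sum_f\dim\phi_fX,\qquad\Gamma_\theta(X)=\theta\dim X-\deg X,\qquad G_X(\theta)=\max_{X'\subseteq X}\Gamma_\theta(X').$$
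Let $X(\theta)$ be a maximizing subspace of largest dimension.

**Lemma 2.** *Let $h:X\to Y$ be a morphism and $0\le\theta\le\theta'$.*

1. *$G_{\ker h}(\theta)\ge G_X(\theta)-G_Y(\theta)$.*
2. *$h(X(\theta))\subseteq Y(\theta')$. In particular, $X(\theta)$ is unique and increases with $\theta$.*
3. *$X(\theta)=X$ for $\theta\ge1$, and*
$$G_X(\tau)=\int_0^\tau\dim X(\theta)\,d\theta=\Gamma_\tau(X)+\int_\tau^\infty\operatorname{codim}X(\theta)\,d\theta.$$

*Proof.* Given $X_1\subseteq X$ and $Y_1\subseteq Y$, put $X_0=X_1\cap h^{-1}Y_1$ and $Y_2=Y_1+hX_1$. The map $h$ induces an isomorphism $X_1/X_0\to Y_2/Y_1$ and surjections $\phi_fX_1/\phi_fX_0\to\phi_fY_2/\phi_fY_1$. Hence
$$\Gamma_{\theta'}(Y_2)-\Gamma_{\theta'}(Y_1)\ge\Gamma_\theta(X_1)-\Gamma_\theta(X_0).$$
Take $X_1=X(\theta)$. The choice $Y_1=0$, $\theta'=\theta$ gives 1). The choice $Y_1=Y(\theta')$ shows that $Y_2$ is also a maximizer, so $Y_2=Y_1$. This gives 2).

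For 3), $\deg X-\deg X'\le\operatorname{codim}X'$ gives the first claim. The function $G_X$ is a maximum of finitely many affine functions. It vanishes at $0$ and has right derivative $\dim X(\theta)$, which gives both formulas. ∎

Finally, let $C$ be a repair code on $N'\le N$ nodes. Let $D$ multiply coordinate $i$ by $\zeta_i$, where the scalars $\zeta_i$ are distinct. For $q\ge1$, put
$$C^{(q)}=\{x:\ x,Dx,\dots,D^{q-1}x\in C\},\qquad\kappa_q=\kappa_q(C)=\dim C^{(q)}.$$
Let $C^f=C\cap\ker S_{\to f}$. This is a repair code on the nodes other than $f$.

**Lemma 3.** *There are $g_2,\dots,g_{N'}\ge0$ such that, for all $q\ge1$,*
$$\kappa_q=\sum_jg_j(j-q)_+,\tag{7}$$
$$\sum_i\dim\pi_iC^{(q)}\ge(q+1)\kappa_q-q\kappa_{q+1}=\sum_{j>q}jg_j,\tag{8}$$
$$\mathbb E_f\,\kappa_q(C^f)\le\sum_jg_j\Big(1-\frac j{N'}\Big)(j-q)_+.\tag{9}$$

*Proof.* The map $D$ embeds $C^{(q+1)}/C^{(q+2)}$ in $C^{(q)}/C^{(q+1)}$, so $\kappa_q$ is convex in $q$. A polynomial in $D$ of degree less than $N'$ can isolate any coordinate, and $C$ has no word of weight one. Thus $\kappa_{N'}=0$, and (7) holds with $g_j=\kappa_{j-1}-2\kappa_j+\kappa_{j+1}$.

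Inequality (8) is a form of Tian's deletion inequality [6, Lemma 3]; we include its proof. Let $E_t=\sum_{i=0}^tD^iC^{(q)}$, a subspace of $\bigoplus_i\pi_iC^{(q)}$. For $1\le t\le q$, we have $E_{t-1}\subseteq C^{(q-t+1)}$. For $x\in C^{(q)}$, the word $D^tx$ lies in $C^{(q-t+1)}$ only if $x\in C^{(q+1)}$. So $\dim E_t-\dim E_{t-1}\ge\kappa_q-\kappa_{q+1}$, and summing over $t$ gives (8).

For (9), let $r_q$ be the rank of $S_{\to f}$ on $C^{(q)}$. Since $\ker S_{\to f}$ is $D$-invariant, $\kappa_q(C^f)=\kappa_q-r_q$. On $C$, the map $\pi_f$ factors through $S_{\to f}$. Moreover, $(D-\zeta_f)C^{(q+1)}$ lies in $C^{(q)}\cap\ker\pi_f$, and $S_{\to f}$ has rank $r_{q+1}$ on it. Therefore $r_q\ge\dim\pi_fC^{(q)}+r_{q+1}$. Iterate, average over $f$, and apply (8). ∎

### B. Proof of Theorem 1

We divide all dimensions by the total message size.

Choose a random set $\mathcal E$ of $\ell$ nodes, and let $N'=N-\ell$. Let $C$ consist of the words stored on the other $N'$ nodes when $\mathsf S_{\to\mathcal E}=0$. The nodes of $\mathcal E$ then store zero, so $C$ is a repair code with $A_i=\pi_iC$. Put $\alpha_1=\mathbb E\dim A_i$ and $\beta_1=\mathbb E\dim S_{i\to f}A_i$, where $i\ne f$.

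Condition on the repair data of the nodes $f\in\mathcal E$ one at a time. Each step lowers the entropy of $\mathsf W_i$ by at least the current entropy of $\mathsf S_{i\to f}$, whose average is at least $\beta_1$. Hence
$$\bar\alpha\ge\alpha_1+\ell\beta_1,\qquad\bar\beta\ge\beta_1.\tag{10}$$

Let $C'\subseteq C$ be the subcode on which $\mathsf M_{N-e}=0$. Let $C''$ be the subcode on which both messages vanish, and put $R=\dim C''$. Secrecy gives $\dim C=1+R$ and $\dim C'=1-p+R$. Recovery gives
$$C_{\mathcal F}\subseteq C'\ \text{ if }|\mathcal F|=e,\qquad C_{\mathcal F}\subseteq C''\ \text{ if }|\mathcal F|=s.\tag{11}$$
Define
$$\delta_d(\theta)=e-\sum_{i=0}^{e-s-1}(1-\theta)^i-s(1-\theta)^{e-s},\qquad\mu_d(\tau)=\max_{0\le\theta\le1}(\tau-\theta)_+\,\delta_d(\theta).$$

**Proposition 1.** *For every $\tau\ge1/e$ and every integer $L$ with $e\le L\le N'+1-2e$,*
$$\tau(N'\alpha_1-1)+e\beta_1\ge\Big(e\tau+1-\frac eL\Big)\alpha_1-\frac{(1-p)\mu_d(\tau)}{N'-L+1}.\tag{12}$$

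*Proof.* Choose a random set $\mathcal L$ of $L$ nodes outside $\mathcal E$. For $i\in\mathcal L$, mark $A_i$ by $\phi_i=\mathrm{id}$ and $\phi_f=S_{i\to f}$ for $f\ne i$.

On $C$, repair has the form $x_f=\psi_fS_{\to f}x$, where $\psi_f$ is linear with values in $A_f$. Mark the space
$$\Sigma=\Big(\bigoplus_{i\in\mathcal L}A_i\Big)\Big/C_{\mathcal L}\qquad\text{by}\qquad\phi_f(x)=x_f-\psi_fS_{\to f}x.$$
The natural maps $H_i:A_i\to\Sigma$ are morphisms, and $\phi_fH_f=\mathrm{id}$. Also,
$$\mathbb E\dim\Sigma\le N'\alpha_1-1-R,\qquad\mathbb E\deg\Sigma=\alpha_1,\qquad\mathbb E\deg A_i\le\beta_1+\alpha_1/L.$$
We bound $G=\mathbb E\,G_{C_{\mathcal F}}(\tau)$ from both sides, where $\mathcal F$ is a random $e$-subset of $\mathcal L$.

*Lower bound.* Lemma 2 gives $H_fA_f(\theta)\subseteq\Sigma(\theta)$, so $A_f(\theta)\subseteq\phi_f\Sigma(\theta)$. Since $\Sigma(\theta)$ maximizes $\Gamma_\theta$,
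$$\mathbb E_f\operatorname{codim}A_f(\theta)\ge\deg\Sigma-\deg\Sigma(\theta)\ge\theta\operatorname{codim}\Sigma(\theta).$$
The space $C_{\mathcal F}$ is the kernel of the morphism $\bigoplus_{i\in\mathcal F}A_i\to\Sigma$. Parts 1) and 3) of Lemma 2, together with $e\theta\ge1$ for $\theta\ge\tau$, give
$$\begin{aligned}G&\ge e\,\mathbb EG_{A_i}(\tau)-\mathbb EG_\Sigma(\tau)\ \ge\ e\,\mathbb E\Gamma_\tau(A_i)-\mathbb E\Gamma_\tau(\Sigma)\\&\ge e(\tau\alpha_1-\beta_1-\alpha_1/L)-\tau(N'\alpha_1-1-R)+\alpha_1.\end{aligned}\tag{13}$$

*Upper bound.* Put $A'_i=\pi_iC'_{\mathcal L}$. Under a random ordering of the $N'$ nodes, the numbers $\mathbb E\dim\pi_tC'_{[1:t]}$ are nondecreasing in $t$, and their partial sums are $\mathbb E\dim C'_{[1:t]}$. The same holds for $C''$. Thus
$$\mathbb E\dim A'_i\le\frac{1-p+R}{N'-L+1},\qquad\mathbb E\dim C''_{[1:s]}\le\frac{sR}{N'}.\tag{14}$$

Let $a(\theta)=\mathbb E\dim A'_i(\theta)$, a nondecreasing step function. For $\mathcal J\subseteq\mathcal L$, let $Z_{\mathcal J}^\theta=\sum_{i\in\mathcal J}H_iA'_i(\theta)$. Let $z_t(\theta)$ be the average of $\dim Z^\theta_{\mathcal J}$ over $|\mathcal J|=t$. By (11) and (14),
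$$z_s(\theta)\ge s\,a(\theta)-sR/N'.$$

Fix $\theta\in[0,1]$ and write $Z=Z^\theta_{\mathcal J}$. Apply Lemma 2 to the morphisms $A'_i(\theta)\to Z$, $i\in\mathcal J$. This gives $Z(v)\supseteq Z^v_{\mathcal J}$ for $v\le\theta$, and in particular $Z(\theta)=Z$. Hence
$$\deg Z=\theta\dim Z-G_Z(\theta)\le\theta\dim Z-\int_0^\theta\dim Z^v_{\mathcal J}\,dv.$$
Applying $\phi_f$ shows that, for every $f\in\mathcal L$,
$$\dim Z^\theta_{\mathcal J\cup\{f\}}-\dim Z\ge\dim A'_f(\theta)-\dim\phi_fZ.$$
The left side averages to $(1-t/L)(z_{t+1}-z_t)\le z_{t+1}-z_t$. Therefore
$$z_{t+1}(\theta)\ge a(\theta)+(1-\theta)z_t(\theta)+\int_0^\theta z_t(v)\,dv.$$

The operator $z\mapsto(1-\theta)z+\int_0^\theta z$ preserves order and fixes constants. It sends $\int_{[0,\theta]}b(v)\,da(v)$ to $\int_{[0,\theta]}(1-v)b(v)\,da(v)$. Iterating from $t=s$ to $t=e$ therefore gives
$$e\,a(\theta)-z_e(\theta)\le\int_{[0,\theta]}\delta_d(v)\,da(v)+\frac{sR}{N'}.$$
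Both sides are constant for $\theta\ge1$, so this holds for all $\theta\ge0$.

By (11), each projection $C_{\mathcal F}\to A'_i$ is a well-defined morphism. So $C_{\mathcal F}(\theta)$ lies in the kernel of $\bigoplus_{i\in\mathcal F}A'_i(\theta)\to\Sigma$, whose average dimension is $e\,a(\theta)-z_e(\theta)$. Integrating over $[0,\tau]$ and using (14), we get
$$G\le\mu_d(\tau)\frac{1-p+R}{N'-L+1}+\frac{\tau sR}{N'}.\tag{15}$$

Now combine (13) and (15). Since $\mu_d(\tau)\le\tau e$ and $N'-L+1\ge2e$, the coefficient of $R$ in (15) is at most $\tau$. The terms in $R$ may thus be dropped, which leaves (12). ∎

*Converse.* Put $x_d=(N/\lambda)(N'\alpha_1-1)$ and $y_d=\lambda N\beta_1$. Both are nonnegative. By (10), $\hat\alpha\ge x_d+\ell y_d$ and $\hat\beta\ge y_d$. Given a convergent sequence of scaled pairs, pass to a subsequence with $(x_d,y_d)\to(x,y)$. Then $N\alpha_1\to1$. We derive three bounds on $(x,y)$.

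First, any $N'-e$ nodes of $C$ determine $\mathsf M_{N-e}$, and any $N'-s$ nodes determine both messages. Apply Han's inequality [14] before and after conditioning on $\mathsf M_{N-e}$. This gives $\alpha_1\ge\frac p{N'-e}+\frac{1-p}{N'-s}$, so
$$x\ge p\varepsilon+(1-p)\sigma.\tag{16}$$

Second, average the numbers $g_j$ of Lemma 3 over $\mathcal E$ and take $q=1$. We get
$$\sum_jg_j(j-1)\ge1,\qquad\sum_jg_j\le N'\alpha_1-1,\qquad\sum_jg_j\,j(j-1)\le N^2\beta_1.$$
The Cauchy–Schwarz inequality then yields
$$xy\ge1.\tag{17}$$

Third, $\delta$ is concave with positive derivative. Indeed, in regime (A) it equals $\delta_d$ on $[0,1]$. In regime (B),
$$\delta(v)=\varepsilon-\int_0^{\varepsilon-\sigma}\exp(-uv)\,du-\sigma\exp(-(\varepsilon-\sigma)v),$$
and this is the locally uniform limit of $\delta_d(v/\lambda)/\lambda$.

For $v_0\in[v_*,1/\sigma]$, put $\tau_0=v_0+\delta(v_0)/\delta'(v_0)$, which exceeds $1/\varepsilon$. Bounding $\delta$ by its tangent at $v_0$ shows that $v_0$ maximizes $(\tau_0-v)_+\delta(v)$. Apply (12) with $\tau=\tau_0/\lambda$ and $L=\lceil d^{3/4}\rceil$, and multiply by $N$. In the limit,
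$$\tau_0x+\varepsilon y\ge\varepsilon\tau_0+1-(1-p)(\tau_0-v_0)\delta(v_0).\tag{18}$$

The first piece of $\mathcal C$ meets (17) with equality. The point with parameter $v_0$ on the second piece meets (18) with equality. The abscissas of $\mathcal C$ cover the whole range (16). Hence $(x,y)$ lies on or above $\mathcal C$, and the limit pair lies in $\mathcal T$.

*Achievability.* Fix $v\in(0,1/\sigma)$ and rational weights $p_1,p_2\ge0$ with sum $1$ such that
$$p_1(\varepsilon v-1)<p_2\,w(v).\tag{19}$$
Choose rational $\theta$ with $\lambda\theta\to v$, and let $\xi=\theta/(1-\theta)$. For every $m\in[0:d]$, take $p_1\xi^m$ blocks of level $N-e$ and $p_2\xi^m$ blocks of level $N-s$, all of mode $m$. Multiply these counts by a common denominator.

By (1), the blocks of the two levels require at most
$$p_1\xi^m\Big(1+\frac{e\theta-1}{(1-\theta)^e}\Big)\quad\text{and}\quad p_2\xi^m\Big(1+\frac{s\theta-1}{(1-\theta)^s}\Big)$$
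children of mode $m$, respectively. For large $d$ we have $s\theta<1$, so level $N-s$ can supply its own children. By (19), the remaining blocks suffice as children for level $N-e$. Thus the blocks can be arranged into an admissible forest.

Lemma 1 and (1) give $\beta=\theta\alpha$. They also show that the two messages can have sizes $p_1B$ and $p_2B$, where
$$B=\big(N-1/\theta-\ell d\theta-e(1-\theta)^{d-e}\big)\alpha.$$
Since $e(1-\theta)^{d-e}\to0$, the scaled pair tends to $(x+\ell y,y)$ with $(x,y)=(1/v,v)$. By closure, this extends to real weights, to equality in (19), and to $v=1/\sigma$.

The choice $p_1=p$ gives the first piece of (3). For $v>v_*$, let $p'=(1-p)w(v)/(\varepsilon v-1)$, which is less than $p$. Store $\mathsf M_{N-s}$ together with a part of $\mathsf M_{N-e}$ of size $p'$ at parameter $v$. Store the rest of $\mathsf M_{N-e}$ alone at parameter $1/\varepsilon$. This attains
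$$(1-p+p')\,(1/v,\,v)+(p-p')\,(\varepsilon,\,1/\varepsilon),$$
which is the second piece of (3). ∎

*Proof of Corollary 1.* For $\ell\ge1$, a bound on $\hat\alpha$ alone bounds $(x_d,y_d)$. The converse therefore applies without any bound on the bandwidth, and the formula for $\bar\alpha_{\min}$ follows.

For a single message tolerating $(\eta+o(1))\sqrt N$ erasures, the proofs of (16), (17) and achievability give the optimal coefficient
$$J(\eta)=\min_{0<v\le1/\eta}(1/v+\ell v).$$
Separate linear coding thus has coefficient $pJ(\varepsilon)+(1-p)J(\sigma)$. If $\ell\ge\varepsilon^2$, this equals $2\sqrt\ell$, which is optimal by (17).

Now let $\ell<\varepsilon^2$. On the second piece of $\mathcal C$,
$$x+\ell y=pJ(\varepsilon)+(1-p)\Big[\frac1v+\ell v-w(v)\Big(\frac1v-\frac\ell\varepsilon\Big)\Big]=J(\varepsilon)-\frac{(1-p)\ell}{\varepsilon}\Big(\frac\varepsilon\ell-v\Big)\delta(v).$$
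If $\ell>\sigma^2$, the point with $v=1/\sqrt\ell$ is strictly better than separate coding, whichever piece it lies on.

If $\ell\le\sigma^2$, separate coding gives the endpoint $v=1/\sigma$. Let $\tau_0$ be the value in (18) for $v_0=1/\sigma$. When $\varepsilon/\ell\ge\tau_0$, the endpoint is optimal by (16) and (18). When $\varepsilon/\ell<\tau_0$, differentiating the last display shows that a slightly smaller $v$ is better. Finally, $\delta(1/\sigma)=\varepsilon-\sigma$ and $\delta'(1/\sigma)=\sigma^2(1-c)$. So $\varepsilon/\tau_0$ is the lower threshold in (4), and it is less than $\sigma^2$. ∎

### C. Proof of Theorem 2

Here $\ell=0$, and we set the key to zero.

*Converse.* Let $X_j$ and $Y_j$ be the averages of $H(\mathsf W_{[1:j]})$ and $H(\mathsf W_{[1:j-1]},\mathsf S_{\to j})$ over node orderings. Put
$$\Psi_j=\frac1j\Big(t-\frac{j-1}{N-j}\Big)X_j+\frac{Y_j}{N-j}.$$

We claim that $\Psi_j\ge\Psi_{j+1}$ for $j<k$, under any conditioning on messages. Let $r=N-j-1$. Given $j-1$ helpers, $r+1$ repair messages remain unknown. Revealing one more random helper removes at least a fraction $1/(r+1)$ of their joint entropy on average. Hence
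$$(r+1)(Y_{j+1}-X_j)\le r(Y_j-X_{j-1}).\tag{20}$$
Han's inequality gives $X_{j-1}\ge\frac{j-1}jX_j$, so $(r+1)Y_{j+1}\le(1+r/j)X_j+rY_j$. This is the claim at $t=j/r$. The coefficient of $t$ in $\Psi_j-\Psi_{j+1}$ is $X_j/j-X_{j+1}/(j+1)\ge0$. So the claim holds for all $t\ge j/r$, which includes the range in (6).

Conditioning on $\mathsf M_j$ lowers both $X_j$ and $Y_j$ by $B_j$. Start from $t\alpha+\beta\ge\Psi_1$ and condition on the messages in order. We obtain
$$t\alpha+\beta\ge\sum_{j\le k}\Big(t+\frac1{N-j}\Big)\frac{B_j}j+\Psi_k(C).\tag{21}$$
Here $C$ is the repair code on which $\mathsf M_1,\dots,\mathsf M_k$ vanish, and $\dim C=B_d$.

Apply Lemma 3 to $C$, and give each node set $T$ of size $j\ge2$ the weight $g_T=g_j/\binom Nj$. For a repair code on $N'$ nodes and $q<N'$, inequality (8) gives
$$\mathbb E_i\,\kappa_q(C\cap\ker\pi_i)\le\frac{N'-q-1}{N'}\kappa_q+\frac q{N'}\kappa_{q+1}.\tag{22}$$
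The coefficients are nonnegative. The quantities $(|T|-q)_+$ satisfy the same relation with equality when a random node is deleted. We may therefore iterate (22), starting from (7) or from (9). For any $k$-set $\mathcal K$ and any $f\in\mathcal K$, this gives
$$B_d-X_k(C)\le\sum_Tg_T(|T\setminus\mathcal K|-1)_+,\qquad B_d-Y_k(C)\le\sum_{T\not\ni f}g_T(|T\setminus\mathcal K|-1)_+.$$

Write $c_\nu=g_T$ for $|T|=\nu+1$. Then $B_d=\sum_\nu c_\nu h_\nu(d)$, and counting sets turns the two bounds into
$$X_k(C)\ge\sum_\nu c_\nu\Big[k\binom d\nu-\binom k{\nu+1}\Big],$$
$$Y_k(C)\ge\sum_\nu c_\nu\Big[(k-1)\binom d\nu-\binom k{\nu+1}+(N-k)\binom{d-1}{\nu-1}+\binom{k-1}\nu\Big].$$
Both coefficients of $\Psi_k$ are nonnegative, so
$$\Psi_k(C)\ge\sum_\nu c_\nu\Big[t\binom d\nu+\binom{d-1}{\nu-1}-\frac1k\Big(t-\frac\nu{N-k}\Big)\binom k{\nu+1}\Big].$$
Together with (21), this proves (6).

*Achievability.* Consider an admissible tree whose blocks all have level $k$ and whose root has mode $m$. It satisfies
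$$k\alpha-B_k=\binom k{m+1},\qquad\alpha-(N-k)\beta=\binom{k-1}m.\tag{23}$$
This follows by induction on $m$ from the identities
$$k\binom dm-h_m(d)+\sum_{i\ge1}h_i(d-k)\binom k{m-i}=\binom k{m+1},$$
$$\binom dm-(N-k)\binom{d-1}{m-1}+\sum_{i\ge1}h_i(d-k)\binom{k-1}{m-i-1}=\binom{k-1}m.$$
To obtain them, multiply (1) with $r=d-k$ by $(1+\xi)^k$ and by $(1+\xi)^{k-1}$, and compare coefficients. In particular, the tree is an MSR code when $m\ge k$.

For $\nu\ge k$, the point (5) is achieved by separate coding. For $\nu<k$, take the root mode to be $k$ or $k+1$, whichever has the parity of $\nu$. Since $h_1(d-k)\ge1$, the tree contains a block of mode $\nu$. Replace the subtree rooted there by a single block of level $d$ and mode $\nu$. The tree remains admissible. By (23), its level-$k$ blocks now use storage and bandwidth
$$\frac1k\Big(B_k-\binom k{\nu+1}\Big)\quad\text{and}\quad\frac1{k(N-k)}\Big(B_k+\nu\binom k{\nu+1}\Big).$$

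Let $\gamma_\nu$ be the ratio $B_k/B_d$ of this code. Use copies of it for all of $\mathsf M_d$, and use MSR codes for all remaining data. This gives (5). When $k=d-1$, the tree is a path whose modes drop by two at each step, which gives the stated $\gamma_\nu$. ∎

*Proof of Corollary 2.* With $k=d-1$ and $\nu=d-i$, formula (5) simplifies to the listed points. They lie on a parabola, and the points $\nu$ and $\nu+1$ both attain the minimum in (6) at $t=\nu$. In the stated range, $\nu\ge d/(1+\sqrt p)>d/2$, so this value of $t$ is allowed. Also $h_{m+1}(d)/h_m(d)\le(d-m)/m\le\sqrt p$ for $\nu\le m\le d$. Hence $\gamma_\nu\le p/(1-p)=\bar B_{d-1}/\bar B_d$, and the points are achievable. ∎

*Proof of Corollary 3.* The mixing code is a root of level $2$ and mode $d$, with $d-2$ children of level $d$ and mode $1$. For the converse we need one more bound:
$$2\alpha+d\beta\ge3B_1+\frac{d+2}dB_2+\frac6NB_d.\tag{24}$$

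We have $2\alpha+d\beta\ge2X_1+Y_1$, and conditioning on $\mathsf M_1$ lowers the right side by $3B_1$. By (20),
$$2X_1+Y_1\ge\Omega:=\frac{d+2}dY_2+\frac{d-2}d(Y_2-Y_1).$$
The difference $Y_2-Y_1$ is the average of $H(\mathsf W_1\mid\mathsf S_{\to2})$. So conditioning on $\mathsf M_2$ lowers $\Omega$ by at least $\frac{d+2}dB_2$. On the remaining code $C$, apply (22) to $C^f$ and then use (9):
$$d\,\Omega\ge(d+2)B_d-\mathbb E\big[(d-2)\kappa_1(C^f)+2\kappa_2(C^f)\big]\ge\frac dN\sum_jg_j\,j(j+1).$$
Since $j(j+1)\ge6(j-1)$ for integers $j$, (24) follows.

Now start from separate MBR codes and make the following changes gradually, in order.

1. Move as much data as possible into the mixing code. Move any remainder of $\mathsf M_2$ into its MSR code.
2. Move any remainder of $\mathsf M_d$ from mode $1$ to mode $2$.
3. Replace the mixing code by the level-$2$ MSR code and the level-$d$ code of mode $2$.
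4. Move $\mathsf M_d$ from mode $\nu$ to mode $\nu+1$, for $\nu=2,\dots,d-1$.

Substitution shows that (24) is tight throughout step 2. With $k=2$, bound (6) is tight throughout steps 1, 3 and 4, at $t=1/(d-1)$, $t=2/(d-1)$ and $t=\nu(\nu+1)/d$, respectively. The two endpoints meet (2). This path is therefore the entire tradeoff. ∎

## V. Concluding Remarks

The optimal codes above all mix in the same way: unused parity checks of a less protected message carry symbols of a more protected one. Among linear codes, this achieves the whole limiting tradeoff for two high-rate messages. It also shows that, for linear codes, the MSR optimality of separate coding suggested in [10] fails at second order exactly in the window (4).

The converses proved here assume linearity, and Theorem 1 is asymptotic. It remains open whether nonlinear codes can do better; the conditional copies of [3] are a natural tool for that question. The high-rate tradeoff for three or more messages is also open, as is the exact region for general message sizes.

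## Appendix: Proof of Lemma 1

Let $U=\mathbb F^d$ for a large finite field $\mathbb F$. Give the nodes distinct Vandermonde vectors $u_1,\dots,u_n\in U$. Let $V_k$ be the span of the last $d-k$ coordinate vectors. Any $k$ node vectors span a complement $K$ of $V_k$. Define the injective map
$$\Delta:\Lambda^{m+1}U\to U\otimes\Lambda^mU,\qquad\Delta(v_0\wedge\dots\wedge v_m)=\sum_j(-1)^jv_j\otimes(v_0\wedge\cdots\widehat{v_j}\cdots\wedge v_m).$$
For $y\in U\otimes\Lambda^iU$, the product $y\wedge\omega$ is taken in the second factor.

*Encoding.* A block of level $k$ and mode $m$ is a linear functional $\varphi$ on $U\otimes\Lambda^mU$. Node $j$ stores its restriction to $u_j\otimes\Lambda^mU$, which takes $\binom dm$ symbols.

Write $V=V_k$. For $i\ge1$, fix a basis $\mathcal Y_i$ of a complement of $\Delta\Lambda^{i+1}V$ in $V\otimes\Lambda^iV$, and put $\mathcal Y_0=\emptyset$. Since $|\mathcal Y_i|=h_i(d-k)$, we may index the children of mode $m-i-1$ by $\mathcal Y_i$. We impose three conditions.

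- $\varphi(y)=0$ for $y\in\mathcal Y_m$.
- $\varphi\circ\Delta=0$ if the block is a root.
- The child $\varphi_y$ indexed by $y\in\mathcal Y_i$ satisfies $\varphi_y(\Delta\omega)=\varphi(y\wedge\omega)$ for $\omega\in\Lambda^{m-i}U$.

Given its parent, a block is thus prescribed on $P=\Delta\Lambda^{m+1}U+\operatorname{span}\mathcal Y_m$. This sum is direct. Indeed, $\Delta$ preserves the number of factors from $K$, so $\Delta\omega\in V\otimes\Lambda^mV$ forces $\omega\in\Lambda^{m+1}V$. Hence $\operatorname{codim}P=h_m(d)-h_m(d-k)$.

Let $Q_f=U\otimes(u_f\wedge\Lambda^{m-1}U)$ and $Q_{\mathcal E}=\sum_{f\in\mathcal E}Q_f$. For $|\mathcal E|=\ell$, we have $\dim Q_{\mathcal E}\le\ell d\binom{d-1}{m-1}$. Since $\mathbb F$ is large, there is a subspace $P'$, of the dimension stated in the lemma for $B_k$, that meets every $P+Q_{\mathcal E}$ trivially. Prescribe $\varphi$ on $P'$ by fresh symbols of $\mathsf M_k$. Using fresh key symbols, choose $\varphi$ uniformly subject to its values on $P\oplus P'$.

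*Regeneration.* To repair $f$, helper $j$ sends the restriction of each block to $u_j\otimes(u_f\wedge\Lambda^{m-1}U)$. This takes $\binom{d-1}{m-1}$ symbols. Any $d$ helpers reveal every block on its space $Q_f$. Now
$$u_f\otimes\omega\equiv\Delta(u_f\wedge\omega)\pmod{Q_f}.$$
The value on $\Delta(u_f\wedge\omega)$ is either zero or a value of the parent on the parent's $Q_f$. So node $f$ is recovered.

*Recovery.* We show by downward induction on the mode that any $k$ nodes determine each block of level $k$. The parent, if there is one, has higher mode and level at most $k$, so it is known. The collector therefore knows $\varphi$ on $K\otimes\Lambda^mU$ and on $\Delta\Lambda^{m+1}U$.

It also knows $\varphi(y\wedge\omega)$ for $y\in\mathcal Y_i$ and $\omega\in\Lambda^{m-i}K$. If $i=m$ or $m-i>k$, this value is zero. Otherwise it equals $\varphi_y(\Delta\omega)$, which can be read from the $k$ nodes because $\Delta\omega\in K\otimes\Lambda^{m-i-1}U$.

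Modulo $K\otimes\Lambda^mU$, the whole space is
$$\bigoplus_{i\ge0}(V\otimes\Lambda^iV)\wedge\Lambda^{m-i}K.$$
In this quotient, $\Delta(\omega'\wedge\omega)\equiv(\Delta\omega')\wedge\omega$ for $\omega'\in\Lambda^{i+1}V$ and $\omega\in\Lambda^{m-i}K$. By the choice of $\mathcal Y_i$, the known vectors span every summand. Hence $\varphi$ is determined.

*Secrecy.* The eavesdropper sees at most the restriction of each block to $Q_{\mathcal E}$. Order the blocks so that parents precede children. Given the messages and all earlier blocks, this restriction is uniform subject to its values on
$$Q_{\mathcal E}\cap(P\oplus P')=Q_{\mathcal E}\cap P.$$

Suppose $\Delta\omega+y\in Q_{\mathcal E}$ with $y\in\operatorname{span}\mathcal Y_m$. Pass to the quotient of $U$ by $\operatorname{span}\{u_f:f\in\mathcal E\}$, in which $V$ embeds because $\ell<k$. The directness argument above then gives $y=0$ and $\omega\in\sum_{f\in\mathcal E}u_f\wedge\Lambda^mU$.

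The prescribed values on $Q_{\mathcal E}\cap P$ are therefore zero or are determined by the parent's restriction to its own $Q_{\mathcal E}$. By induction, the joint law of all the restrictions does not depend on the messages. ∎
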